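# The Exact Privacy–Accuracy Exponent of Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $n$ agents can minimize the average of their costs when their messages must hide each cost, apart from what the solution itself discloses. We consider $L$-smooth, possibly nonconvex costs on $\mathbb R^d$ whose average has a Lipschitz Hessian and satisfies the Polyak–Łojasiewicz condition with constant $\nu<L$. Under a Kullback–Leibler privacy budget $\rho$ for the whole transcript, we prove that the minimax error is
$$\exp\Big(-(1+o(1))\,\frac{n\rho\,\nu^2}{4dL^2}\Big),\qquad n\to\infty .$$
A linearly convergent algorithm with $O(d)$-bit messages comes arbitrarily close to this exponent. The converse covers every interactive algorithm, with arbitrary noise, arbitrary compressors and an unbounded horizon. For scalar quadratic costs and Fisher-information leakage, we also find the exact trade-off for every $n$.

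## I. Introduction

In distributed optimization, $n$ agents exchange messages in order to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
where only agent $i$ knows $f_i$. An eavesdropper can use these messages to learn about the costs. The usual defence is to add noise and prove differential privacy [2], [3].

When a cost may change arbitrarily, privacy rules out exact convergence [3], [4]. Moreover, the error cannot decay faster than $n^{-1/2}$, however the agents interact [5]. One response is to require adjacent costs to behave alike near the optimum [6]. Recent algorithms and privacy analyses include [7], [8].

Bandwidth is a second constraint. Compressing successive differences preserves linear convergence [9]. Xie, Yi, Wang, Cao and Ren [1] combined such compression with geometrically decaying noise under the Polyak–Łojasiewicz (P–L) condition. Their infinite-horizon guarantee protects only linear changes of a cost. For general changes, their budget grows exponentially with the number of iterations. They also left open how the compressor affects privacy.

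Every change of a cost is the sum of a linear function and a function whose gradient vanishes at a given minimizer. The linear part moves the solution and causes the known loss of accuracy. This leaves a basic question: what does it cost to protect everything else? Leakage beyond the output has been studied for discrete functions [10], [11], but we know of no published determination of this trade-off for (1). Our contributions are as follows.

1. We give a compressed, linearly convergent algorithm whose privacy budget for error $r$ is essentially $\frac{d\eta^2}{n\nu^2}\log\frac1r$, where $\eta\le 2L$ is the protected change in curvature (Theorem 1). A fixed budget thus gives an error exponentially small in $n$.
2. We prove that no algorithm has a better exponent (Theorem 2 and Corollary 1). In particular, no compressor improves the exponent, and plain randomized rounding loses nothing.
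3. For scalar quadratics, we find the trade-off between error and Fisher-information leakage for every $n$, including unequal budgets (Theorem 3).

Section II formulates the problem. Section III presents the algorithm, Section IV the matching limits, and Section V concludes. The proofs are in Appendices A–D.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. Logarithms are natural. We write $D(\cdot\|\cdot)$, $I(\cdot\,;\cdot)$ and $H(\cdot)$ for Kullback–Leibler (KL) divergence, mutual information and differential entropy. Inequalities between measures hold setwise.

## II. Preliminaries and Problem Formulation

### A. Standard Assumptions

Fix $0<\nu<L$, $\beta\ge0$ and $\Delta>0$, and put $\kappa=L/\nu$.

**Assumption 1.** Each $f_i$ is $C^2$ with $\|\nabla^2f_i\|\le L$, and $\nabla^2f$ is $\beta$-Lipschitz.

**Assumption 2.** With $f^*=\inf f$, we have $f(0)-f^*\le\Delta$ and $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$ for all $x$.

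Let $\mathcal F_n$ be the set of profiles $(f_1,\dots,f_n)$ satisfying both assumptions. The solution set $X^*$ is nonempty, and by [12],
$$f(x)-f^*\ge\tfrac\nu2\operatorname{dist}(x,X^*)^2.\tag{2}$$

### B. Communication Model

At step $t$, a scheduled agent $i(t)$ draws a message $M_t$ from a Markov kernel $k_t(\cdot\mid f_{i(t)},\Pi_{t-1})$, where $\Pi_t=(M_1,\dots,M_t)$. Messages lie in arbitrary standard Borel spaces. The eavesdropper sees the whole transcript $\Pi$, which may be infinite. The output $\hat x$ is a randomized function of $\Pi$ and $f_1$.

This model includes every communication graph, local noise distribution and compressor. It also includes private memory, which an agent can resample given its cost and the transcript. It excludes secrets shared in advance.

### C. Differential Privacy

**Definition 1 (Adjacency).** Fix $\eta\in(0,2L]$. Two profiles in $\mathcal F_n$ are adjacent if they have the same solution set, differ only in one cost, and the difference $h=f_i'-f_i$ has an $\eta$-Lipschitz gradient.

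For $\eta=2L$ the last condition always holds. Every change of one cost that preserves the solution set is then protected.

**Definition 2 (Privacy).** Let $P,P'$ range over the transcript laws of adjacent profiles. An algorithm is $\rho$-KL private if always $D(P\|P')\le\rho$. It is $(\epsilon,\delta)$-differentially private if always $P(\cdot)\le e^\epsilon P'(\cdot)+\delta$.

KL privacy is Rényi differential privacy of order one [13]. It follows from Rényi privacy of any higher order and from pure differential privacy, so our converse covers these notions too.

**Remark 1.** Definition 1 does not protect $\nabla f_i$ on $X^*$. This is unavoidable at high accuracy. Take $f_i(x)=\frac12x^2-b_ix$ with independent $b_i$. The $b_i$ remain independent given $\Pi$, so
$$\sum_i\operatorname{Var}(b_i\mid\Pi)=n^2\operatorname{Var}(x^*\mid\Pi).$$
An exponentially accurate solution therefore reveals every local gradient at $x^*$.

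## III. A Private Gradient Algorithm with Compressed Communication

### A. Algorithm Description

The algorithm uses decaying noise as in [1]–[3] and differential quantization as in [9]. Its optimality comes from the tuning. For $\gamma\in(0,1/4]$, set
$$\alpha=\frac{\gamma\nu}{L^2},\qquad a=\alpha\nu,\qquad\sigma_k^2=\frac{n\Delta}{\alpha d}(1-a)^k.$$

**Algorithm 1.** Start from $x_0=0$ and $y_{i,-1}=0$. For $k=0,\dots,K-1$:

1. Agent $i$ draws $\xi_{i,k}\sim N(0,I_d)$ and forms $g_{i,k}=\nabla f_i(x_k)+\sigma_k\xi_{i,k}$.
2. It draws $\varrho_{i,k}$ uniformly from $[0,1)^d$ and sends the integer vector
$$m_{i,k}=\Big\lfloor\frac{g_{i,k}-y_{i,k-1}}{\sqrt\gamma\,\sigma_k}+\varrho_{i,k}\Big\rfloor.$$
3. Set $y_{i,k}=y_{i,k-1}+\sqrt\gamma\,\sigma_km_{i,k}$ and $x_{k+1}=x_k-\frac\alpha n\sum_iy_{i,k}$.

The output is $x_K$. Updating $x_k$ requires only $\sum_im_{i,k}$, which can be computed along a spanning tree of any connected graph.

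### B. Convergence and Privacy Analysis

**Theorem 1.** For all $n,d,K$, Algorithm 1 has the following properties on $\mathcal F_n$.

(i) $\mathbb E[f(x_k)-f^*]\le2\kappa\Delta(1-a)^k$.

(ii) For $k\ge1$, the message $m_{i,k}$ can be encoded in $O(d\log(1/\gamma))$ expected bits.

(iii) There is a constant $C_0$, depending only on $\gamma$, $\kappa$ and $\beta^2\Delta/\nu^3$, such that the algorithm is $\rho_K(0)$-KL private, where
$$\rho_K(t)=\frac{d\eta^2}{2n\nu^2}\Big[(1+9\gamma)aK+C_0(1+t)^{3/2}\Big].$$
For every $\delta\in(0,1)$, it is also $(\epsilon,\delta)$-differentially private with $t=\log(3/\delta)$ and $\epsilon=\rho_K(t)+2\sqrt{t\rho_K(t)}$.

*Proof.* See Appendix A.

### C. Proof Sketch

Adjacent gradients differ by at most $\eta\operatorname{dist}(x_k,X^*)$. Averaging over the agents keeps this distance of order $\sigma_k\sqrt{d/n}$, so each iteration spends $O(d/n)$ of the budget. The sharp constant comes from letting the noise variance decay at rate $\alpha\nu$. This is half the worst-case rate at which the noiseless squared distance contracts.

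## IV. Fundamental Limits for All Algorithms

### A. Large Networks

Here $n\to\infty$ while all other parameters are fixed. Define
$$\chi^*=\frac{\rho\,\nu^2}{d\eta^2}.$$

**Theorem 2.** For every sequence of $\rho$-KL private algorithms and every $\chi>0$,
$$\limsup_{n\to\infty}\ \inf_{\mathcal F_n}\ \mathbb P\big[\operatorname{dist}(\hat x,X^*)\le e^{-\chi n}\big]\le\frac{\chi^*}{\chi}.\tag{3}$$

*Proof.* See Appendix B.

**Corollary 1.** Let $r_n$ be the infimum, over $\rho$-KL private algorithms, of $\sup_{\mathcal F_n}(\mathbb E\operatorname{dist}(\hat x,X^*)^2)^{1/2}$. Then
$$\lim_{n\to\infty}\frac1n\log\frac1{r_n}=\frac{\rho\,\nu^2}{d\eta^2}.$$

*Proof.* For $\chi>\chi^*$, Theorem 2 gives $r_n=\Omega(e^{-\chi n})$. Conversely, run Algorithm 1 with the largest $K$ such that $\rho_K(0)\le\rho$. By Theorem 1(i) and (2), $r_n=O(e^{-aK/2})$, where $aK/2=n\chi^*/(1+9\gamma)-O(1)$. Now let $\gamma\to0$. ∎

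Taking $\eta=2L$ gives the formula in the abstract. The converse also extends to approximate privacy.

**Corollary 2.** Fix $\epsilon>0$. Suppose each agent sends at most $B_n$ one-bit messages, the algorithms are $(\epsilon,\delta_n)$-differentially private, and $n\delta_n(B_n+\log(1/\delta_n))\to0$. Then (3) holds with $\rho=2\epsilon^2$.

*Proof.* See Appendix C.

**Remark 2.** For $\delta_n=n^{-p}$, Theorem 1 achieves $\log(1/r)$ of order $n\epsilon^2\nu^2/(d\eta^2\log(1/\delta_n))$. This is within a logarithmic factor of the bound in Corollary 2.

### B. Networks of Fixed Size

Small perturbations admit an exact answer for every $n\ge2$. Let $d=1$ and
$$f_i(x)=\tfrac12(1+s_i)x^2-b_ix,$$
with independent $b_i\sim N(0,1)$. Expectations are taken at $s_1=\dots=s_n=0$, where $x^*=\frac1n\sum_ib_i$.

The path $s\mapsto(s,\,b_i+sx^*)$ changes the curvature of agent $i$ and preserves $x^*$. Let $\mathcal I_i$ be the Fisher information of the transcript along this path at $s=0$, averaged over $b$. Fisher information serves as a privacy measure in [14], and is bounded from above for interactive private protocols in [15]. Here we need a bound from below.

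Call an algorithm *regular* if it has finitely many messages, their densities are positive and $C^1$ in $(s_i,b_i)$, and their scores have zero conditional mean and finite second moment. Given budgets $\iota_i>0$, write $e^{-S}/n$ for the infimum of $\mathbb E(\hat x(\Pi)-x^*)^2$ over regular algorithms with $\mathcal I_i\le\iota_i$ for all $i$.

**Theorem 3.** If all budgets equal $\iota$, then $S=n^2\iota/(n-1)$. In general, $|S-S^*|\le\log(n\,\iota_{\max}/\iota_{\min})$, where $S^*>0$ solves
$$\sum_{i=1}^n\frac{S^*}{S^*+n^2\iota_i}=1.$$

*Proof.* See Appendix D.

For two agents, $S^*=4\sqrt{\iota_1\iota_2}$. Halving one budget must be offset by doubling the other.

### C. Proof Sketch

An agent cannot tell which of its possible costs are adjacent, because it does not know the solution. The remaining uncertainty about the other agents therefore acts as a random shift of its data. Any message that is sensitive to this shift spends budget.

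For Theorem 3, the Cramér–Rao inequality bounds the size of the shift, and a separately concave potential adds up the costs. Theorem 2 cannot use derivatives, because messages may depend on arbitrary digits of the data. We instead show that the shift contains a nearly Gaussian component. We then reduce the covariance of that component only when an entropy potential has grown enough to pay for the reduction.

## V. Conclusion

We determined the optimal error exponent of distributed optimization under the P–L condition when each cost is protected up to what the solution discloses. Noisy gradient descent with simple quantization approaches it. The exact exponent for $(\epsilon,\delta)$-privacy remains open, as do a version of Theorem 2 with growing $d$ and an optimal algorithm using only one-hop gossip.

## Appendix A. The Proof of Theorem 1

Write $\frac1n\sum_iy_{i,k}=\nabla f(x_k)+\sigma_kw_k/\sqrt n$. Given $g_{i,k}$ and the past, the rounding errors are independent and centered, and each lies in an interval of length $\sqrt\gamma\sigma_k$. By Hoeffding's lemma, conditionally on the past,
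$$\mathbb Ee^{\lambda^\top w_k}\le e^{(1+\gamma)\|\lambda\|^2/2}.\tag{4}$$
Put $\Delta_k=f(x_k)-f^*$ and $r_k=\operatorname{dist}(x_k,X^*)$.

**(i)** Smoothness, the P–L condition and $\alpha L\le1/4$ give
$$\mathbb E\Delta_{k+1}\le(1-\tfrac32a)\,\mathbb E\Delta_k+\kappa a\Delta(1-a)^k.$$
The claim follows by induction.

**(ii)** By (i), $\mathbb E\|\nabla f(x_k)\|^2\le2L\,\mathbb E\Delta_k\le4\gamma d\sigma_k^2/n$. Hence $L^2\,\mathbb E\|x_{k+1}-x_k\|^2=O(d\sigma_k^2)$, and therefore $\mathbb E\|y_{i,k+1}-y_{i,k}\|^2=O(d\sigma_k^2)$. Thus $\mathbb E\|m_{i,k+1}\|^2=O(d/\gamma)$. Encode each integer $j$ in $O(\log(2+|j|))$ bits and apply Jensen's inequality.

**(iii)** Let $p_k\in X^*$ be nearest to $x_k$, and let $\phi(s)=f(p_k+s(x_k-p_k))-f^*$. Then $\phi(0)=\phi'(0)=0$, and $\phi''$ is $\beta r_k^3$-Lipschitz. The trapezoid rule gives $|\phi(1)-\phi'(1)/2|\le\beta r_k^3/12$. With (2), this yields
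$$\nabla f(x_k)^\top(x_k-p_k)\ge\nu r_k^2-\beta r_k^3/6.$$

Define
$$u_k=\frac{nr_k^2}{\sigma_k^2},\qquad U=\sum_{k<K}u_k,\qquad z_k=\frac{\sqrt n}{\sigma_k}\big(x_k-p_k-\alpha\nabla f(x_k)\big).$$
Since $r_{k+1}\le\|x_{k+1}-p_k\|$, $\|\nabla f(x_k)\|\le Lr_k$ and $\alpha^2L^2=\gamma a$,
$$(1-a)u_{k+1}\le\|z_k-\alpha w_k\|^2,\qquad\|z_k\|^2\le\big(1-2a+\gamma a+\tfrac13\alpha\beta r_k\big)u_k.$$
Summing over $k<K$ gives
$$a(1-\gamma)U\le u_0+\frac{\alpha\beta}3\sum_ku_kr_k-2\alpha\sum_kz_k^\top w_k+\alpha^2\sum_k\|w_k\|^2.\tag{5}$$

Fix $t\ge0$. We have $\|z_k\|^2\le(5/4)^2u_k$. By (4) and the exponential supermartingale bound with parameter $\gamma a/(4\alpha^2)$, with probability at least $1-e^{-t}$,
$$-2\alpha\sum_kz_k^\top w_k\le\gamma aU+\frac{4\alpha^2t}{\gamma a}.\tag{6}$$
Integrating (4) over a Gaussian $\lambda$ gives $\mathbb E\exp\frac{\gamma\|w_k\|^2}{2(1+\gamma)}\le(1-\gamma)^{-d/2}$. By Ville's maximal inequality, with probability at least $1-e^{-t}$,
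$$\sum_{j<k}\|w_j\|^2\le(1+\gamma)^2dk+4t/\gamma\qquad\text{for all }k\le K.\tag{7}$$

It remains to bound $\sum_ku_kr_k$. Smoothness and the P–L condition give the pathwise inequality
$$\Delta_{k+1}\le(1-a)\Delta_k+\frac{\alpha\sigma_k^2}{2n}\|w_k\|^2.$$
On (7), this implies $\Delta_k\le\Delta(1-a)^k(1+2k+4t/\gamma)$. By (2),
$$u_kr_k\le\frac{2ad}{\nu^2}\sqrt{\frac{2\Delta}\nu}\,(1-a)^{k/2}(1+2k+4t/\gamma)^{3/2},$$
which is summable in $k$. Also $u_0\le2ad/\nu^2$. Substitute these bounds into (5), and use $(1+\gamma)^2/(1-2\gamma)\le1+9\gamma$. We obtain
$$\mathbb P\big[\eta^2U/(2n)>\rho_K(t)\big]\le2e^{-t}.\tag{8}$$

Now take an adjacent profile with $f_i'=f_i+h$. Since $\nabla h$ vanishes on $X^*$, we have $\|\nabla h(x_k)\|\le\eta r_k$. The transcript is a function of the record $(g_{j,k},\varrho_{j,k})_{j,k}$. The log-likelihood ratio of this record is $Q+W$, where
$$Q=\sum_k\frac{\|\nabla h(x_k)\|^2}{2\sigma_k^2}\le\frac{\eta^2U}{2n},\qquad W=-\sum_k\frac{\nabla h(x_k)^\top\xi_{i,k}}{\sigma_k}.$$
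The KL divergence is therefore at most $\mathbb EQ$. Integrating (8) and enlarging $C_0$ bounds it by $\rho_K(0)$.

Finally, $\mathbb Ee^{\lambda W-\lambda^2Q}\le1$ for all $\lambda$. Hence
$$\mathbb P\big[W>2\sqrt{t\rho_K(t)},\ Q\le\rho_K(t)\big]\le e^{-t}.$$
With (8), the log-likelihood ratio exceeds $\epsilon$ with probability at most $3e^{-t}=\delta$. This implies $(\epsilon,\delta)$-differential privacy. ∎

## Appendix B. The Proof of Theorem 2

### A. Supporting Lemmas

Let $G\sim N(0,I_d)$, and let $\hat G$ have the law of $G$ conditioned on $\|G\|\le\log n$. All added noises are independent. For a bounded random vector $X$ and a matrix $v\succ0$, let $J(X,v)$ be the Fisher information matrix of the density of $X+v^{1/2}G$. Define
$$\Phi(X,v)=I(\hat G;X+v^{1/2}\hat G)=H(X+v^{1/2}\hat G)-H(X)\in[0,\infty].$$

We use two standard facts [16]. First, $J(X,v)$ is nonincreasing in $v$. Second, by de Bruijn's identity, the gradient of $H(X+v^{1/2}G)$ with respect to $v$ is $J(X,v)/2$. Thus, for $0\prec v'\preceq v$,
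$$\tfrac12\operatorname{tr}\big((v-v')J(X,v)\big)\le H(X+v^{1/2}G)-H(X+v'^{1/2}G)\le\tfrac12\operatorname{tr}\big((v-v')J(X,v')\big).\tag{9}$$

**Lemma 1.** For large $n$, all bounded $X$ and all $v\succ0$,
$$|H(X+v^{1/2}\hat G)-H(X+v^{1/2}G)|\le n^{-3}.$$

*Proof.* By a linear change of variables, take $v=I_d$. Let $q=\mathbb P[\|G\|>\log n]$, which decays faster than any power of $n$. Let $\check G$ have the law of $G$ conditioned on this event. By the entropy bounds for a mixture,
$$H(X+G)=(1-q)H(X+\hat G)+qH(X+\check G)+O(q\log(1/q)).$$
For independent $N_1,N_2$, data processing gives
$$H(X+N_1)\le H(X+N_1+N_2)\le H(X+N_2)+H(N_1+N_2)-H(N_2).$$
Apply this to $\hat G$ and $\check G$ in both orders. Their densities are at most $1/q$, and their second moments are $O(\log^2n)$. Hence $|H(X+\hat G)-H(X+\check G)|=O(\log(1/q))$, and the lemma follows. ∎

The next lemma is a local limit theorem of Cramér–Richter type [18].

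**Lemma 2.** Fix $B$. Consider a sum of at most $n$ independent centered vectors in $\mathbb R^d$, each with norm and density at most $B$. Suppose its covariance satisfies $\Sigma\succeq(n/B)I_d$. Then its density is $1+o(1)$ times that of $N(0,\Sigma)$, uniformly over such sums and over $\|y\|\le n^{3/5}$.

*Proof.* Let $\Psi$ be the cumulant generating function of the sum. Its third derivatives are $O(n)$, and $\nabla^2\Psi(0)=\Sigma$. So $\nabla\Psi(\lambda)=y$ has a solution with $\|\lambda\|=O(n^{-2/5})$, and
$$\Psi(\lambda)-\lambda^\top y=-\tfrac12y^\top\Sigma^{-1}y+O(n^{-1/5}),\qquad\nabla^2\Psi(\lambda)=\Sigma+o(n).$$
The density at $y$ equals $e^{\Psi(\lambda)-\lambda^\top y}p_\lambda(y)$. Here $p_\lambda$ is the density of the exponentially tilted sum, whose mean is $y$.

There are at least $n/B^3$ summands. After tilting, they still have uniformly bounded supports and densities. For two independent copies $X,X'$ of a tilted summand, the phase $\omega^\top(X-X')$ is therefore at distance at least $c\min(\|\omega\|,1)$ from $2\pi\mathbb Z$ with probability at least $1/2$. Its characteristic function thus satisfies $|\varphi(\omega)|\le e^{-c'\min(\|\omega\|^2,1)}$. By Plancherel's theorem, $\int|\varphi|^2=O(1)$.

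In the Fourier inversion formula for $p_\lambda(y)$, the region $\|\omega\|>1$ is consequently exponentially small. On the remaining region, rescale $\omega$ by $\sqrt n$ and use dominated convergence. This gives $p_\lambda(y)=(1+o(1))\det(2\pi\Sigma)^{-1/2}$. ∎

**Lemma 3 (Gaussian component).** Fix $\gamma\in(0,1/4]$, $A>0$ and a positive sequence $s=s_n\to0$. Put $m=n-1$. The following holds for all large $n$. Let $X_1,\dots,X_m$ be independent and bounded, with
$$\frac1m\sum_jJ(X_j,s^2I_d)\preceq I_d,\qquad\frac1m\sum_j\Phi(X_j,s^2I_d)\le2A.$$
Then, for each $u\in[0,(1-\gamma)m]$, there is a vector $Z$ independent of $\hat G$ such that
$$\operatorname{Law}\Big(\sum_jX_j\Big)\ge(1-\gamma)\operatorname{Law}(\sqrt u\,\hat G+Z).$$

*Proof.* We choose a large constant $\Lambda$ first, and then a large constant $B$.

*(a) Conditioning.* With independent standard Gaussians $G_j,G_j'$, set
$$O_j=X_j+sG_j+\sqrt{\Lambda^2-s^2}\,G_j',\qquad\zeta_j=X_j-O_j\sim N(0,\Lambda^2I_d).$$
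Let $\ell_j$ be the log-ratio of the conditional density of $X_j$ given $O_j$ to the $N(O_j,\Lambda^2I_d)$ density, evaluated at $X_j$. Then $\mathbb E\ell_j=H(O_j)-H(X_j)$. By (9) and Lemma 1,
$$\frac1m\sum_j\mathbb E\ell_j\le2A+1+d\Lambda^2/2.$$
Since $\mathbb Ee^{-\ell_j}\le1$, the negative part of $\ell_j$ has mean at most one.

Let $E_j=\{\|\zeta_j\|\le B,\ \ell_j\le B\}$. Call $j$ *good* if $E_j$ occurs and $\mathbb P[E_j\mid O_j]\ge1/2$. The probability $\pi_j$ that $j$ is not good is at most $3\mathbb P[E_j^c]$. By Markov's inequality, the average of the $\pi_j$ tends to zero as $B\to\infty$, uniformly in $n$.

Given $\mathcal D=(O_j,1_{E_j})_j$, the $X_j$ are independent. Each good $X_j$ lies in a ball of radius $B$ and has density at most $2e^B$. Let $\Sigma_j$ be its conditional covariance, and put $\Sigma_j=0$ if $j$ is not good.

*(b) Covariance.* Define an estimator $\tilde X_j$, depending only on $O_j$, as $\mathbb E[X_j\mid O_j,E_j]$ when $\mathbb P[E_j\mid O_j]\ge1/2$, and as $O_j$ otherwise. For a unit vector $e$, the van Trees inequality [17] for estimating $X_j+sG_j$ from $O_j$ gives
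$$\mathbb E\big(e^\top(X_j+sG_j-\tilde X_j)\big)^2\ge\frac1{e^\top J(X_j,s^2I_d)e+(\Lambda^2-s^2)^{-1}}.$$
By Jensen's and Minkowski's inequalities, for large $n$,
$$\Big(\frac1m\sum_j\mathbb E\big(e^\top(X_j-\tilde X_j)\big)^2\Big)^{1/2}\ge(1+2\Lambda^{-2})^{-1/2}-s.$$
On the other hand, $\|X_j-\tilde X_j\|\le\|\zeta_j\|+2\mathbb E[\|\zeta_j\|\mid O_j]$. Splitting according to whether $j$ is good and using the Cauchy–Schwarz inequality gives
$$\mathbb E\big(e^\top(X_j-\tilde X_j)\big)^2\le e^\top\mathbb E[\Sigma_j]e+Cd\Lambda^2\sqrt{\pi_j},$$
with $C$ absolute. We can therefore choose $\Lambda$ and $B$ so that $\sum_j\mathbb E\Sigma_j\succeq(1-\gamma/2)mI_d$. The $\Sigma_j$ are independent and have norm at most $B^2$. Hence, with probability $1-o(1)$,
$$\Sigma:=\sum_j\Sigma_j\succeq(1-\gamma)mI_d.$$

*(c) Domination.* Fix such a value of $\mathcal D$, and let $\hat G'$ be an independent copy of $\hat G$. The vector
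$$\sqrt u\,\hat G+(\Sigma-uI_d)^{1/2}\hat G'$$
has norm $O(\sqrt n\log n)$. Its density is at most $1+o(1)$ times that of $N(0,\Sigma)$. By Lemma 2, the law of the centered sum of the good $X_j$ dominates $1-o(1)$ times the law of this vector. Absorb the second term, the means and the remaining summands into $Z$, and average over $\mathcal D$. ∎

**Lemma 4 (Cost of a message).** Let $X$ be bounded with $\Phi(X,v)<\infty$, and let $M\sim k(\cdot\mid X)$. Let $Y$ be independent of $X$, with $\operatorname{Law}(Y)\ge(1-\gamma)\operatorname{Law}(v^{1/2}\hat G+Z)$ for some $Z$ independent of $\hat G$. Then, for every kernel $k'$,
$$\mathbb E\,D\big(k(\cdot\mid X)\,\big\|\,k'(\cdot\mid X+Y)\big)\ge(1-\gamma)\big[\mathbb E\,\Phi(X\mid M,v)-\Phi(X,v)\big],$$
where $X\mid M$ denotes the posterior law.

*Proof.* Put $N=v^{1/2}\hat G$, independent of $(X,M)$. Since divergences are nonnegative, the left side is at least
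$$(1-\gamma)\inf_z\mathbb E\,D\big(k(\cdot\mid X)\,\big\|\,k'(\cdot\mid X+N+z)\big).$$
Among kernels depending on $X+N$, the conditional law of $M$ given $X+N$ minimizes this expectation. The minimum is $I(M;X\mid X+N)=I(M;N\mid X+N)$. Since $I(M;N)=0$, the chain rule shows that this equals $I(N;X+N\mid M)-I(N;X+N)$. ∎

### B. The Proof of Theorem 2

Fix $\gamma\in(0,1/4]$ and $A>0$, and let $n$ be large.

**(i) Instances.** Choose $c_j\in\{-L,L\}$ with average $\bar c\in[\nu+2L/n,\ \nu+4L/n]$. Let the $b_j$ be independent and uniform on the ball of radius $\sqrt{2\Delta/L}$ about the origin. Set
$$f_j(x)=\tfrac{c_j}2\|x\|^2-\bar c\,b_j^\top x,\qquad\text{so that}\qquad x^*=\frac1n\sum_jb_j.$$
For agent $i$, put $\eta_i=-\eta\operatorname{sign}(c_i)$ and
$$f_i'(x)=f_i(x)+\eta_i\big(\tfrac12\|x\|^2-x^{*\top}x\big).$$
Both profiles lie in $\mathcal F_n$, and they are adjacent. The function $f_i'$ depends on $b$ only through $b_i+\tau_iY_i$, where
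$$Y_i=\sum_{j\ne i}b_j,\qquad\tau_i=\frac{\eta_i}{n\bar c+\eta_i}.$$
With $\tau=\eta/(n\bar c+\eta)$, we have $\tau\le|\tau_i|=O(1/n)$ and $n\tau\to\eta/\nu$.

We bound the success probability averaged over $b$. An output based on an infinite transcript is a limit in probability of outputs based on finite prefixes. It therefore suffices to treat an arbitrary finite horizon $T$ and the radius $r=2e^{-\chi n}$.

Each message updates only the posterior of its sender, so the $b_j$ are independent given $\Pi_t$. For $i=i(t)$, define
$$D_t=\mathbb E\Big[D\big(k_t(\cdot\mid f_i,\Pi_{t-1})\,\big\|\,k_t(\cdot\mid f_i',\Pi_{t-1})\big)\,\Big|\,\Pi_{t-1}\Big].$$
The chain rule and the privacy of each of the $n$ agents give
$$\sum_{t\le T}\mathbb ED_t\le n\rho.\tag{10}$$

**(ii) The potential.** From now on, $J$ and $\Phi$ are evaluated at the current posteriors. Put $m=n-1$ and $s^2=(1-\gamma)\tau^2m$, so that $s\to0$. We maintain a matrix $v$, initially $I_d/n$, and the potential
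$$F=\frac1n\sum_j\Phi(b_j,v)\ge0.$$
Initially $F=o(1)$, by Lemma 1 and because $H(b_1+G/\sqrt n)\to H(b_1)$.

Consider the condition
$$\sum_{j=1}^nv^{1/2}J(b_j,v)\,v^{1/2}\preceq ms^2I_d.\tag{11}$$
Suppose (11) holds and $F\le A$. Apply Lemma 3 to $X_j=sv^{-1/2}b_j$ for $j\ne i$, with $u=s^2/\tau_i^2$. Since $\hat G$ is symmetric, we obtain for every $i$
$$\operatorname{Law}(\tau_iY_i\mid\Pi_t)\ge(1-\gamma)\operatorname{Law}(v^{1/2}\hat G+Z).\tag{12}$$

If instead (11) fails along a unit vector $e$, we *shrink* $v$ to $v-\gamma v^{1/2}ee^\top v^{1/2}$. This multiplies $\det v$ by $1-\gamma$. By (9) and Lemma 1, it lowers $F$ by at least
$$\theta_n=\frac{\gamma ms^2}{2n}-\frac2{n^3},\qquad\text{where}\qquad n\theta_n\to\frac{\gamma(1-\gamma)\eta^2}{2\nu^2}.$$

**(iii) Accounting.** Set
$$\bar N=\Big\lfloor\frac{2(1-\gamma)d\chi n}{|\log(1-\gamma)|}\Big\rfloor.$$
At each time $t=0,\dots,T$, shrink $v$ until (11) holds or a total of $\bar N$ shrinks has been made. Then stop if that total has been reached, if $F>A$, or if $t=T$. Otherwise, observe the next message.

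Whenever a message is observed, (12) holds. By Lemma 4, message $t$ therefore raises $F$ by at most $D_t/(n(1-\gamma))$ in conditional expectation. Summing and using (10), we find that at the stopping time
$$\mathbb EF+\theta_n\,\mathbb E[\text{number of shrinks}]\le\frac\rho{1-\gamma}+o(1).$$
Consequently, the probability of stopping with $\bar N$ shrinks or with $F>A$ is at most
$$\Big(\frac\rho{1-\gamma}+o(1)\Big)\Big(\frac1{\bar N\theta_n}+\frac1A\Big).\tag{13}$$

**(iv) Accuracy.** In the remaining case, (12) holds at time $T$, and
$$\det v\ge n^{-d}e^{-2(1-\gamma)d\chi n}.$$
Given $\Pi_T$, the pair $(b_1,\hat x)$ is independent of $Y_1$. Success requires $\tau_1Y_1$ to lie in a ball of radius $n|\tau_1|r=O(e^{-\chi n})$ determined by this pair. By (12), the conditional probability of success is at most
$$\gamma+O\big(e^{-d\chi n}/\sqrt{\det v}\big)=\gamma+o(1).\tag{14}$$
Finally,
$$\bar N\theta_n\to\frac{\gamma(1-\gamma)^2}{|\log(1-\gamma)|}\cdot\frac{d\eta^2\chi}{\nu^2}.$$
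Add (13) and (14). Letting $n\to\infty$, then $A\to\infty$ and $\gamma\to0$, proves (3). ∎

## Appendix C. The Proof of Corollary 2

Modify the algorithm so that each agent, independently with probability $\delta_n$, sends only fair coin flips. This changes the joint law of transcript and output by at most $n\delta_n$ in total variation. The modified algorithm is therefore $(\epsilon,\delta')$-differentially private with $\delta'=O(n\delta_n)$.

Each agent's factor in the transcript probability now lies in $[\delta_n2^{-B_n},1]$. For adjacent profiles, $\ell=\log(dP/dP')$ thus satisfies $|\ell|\le B':=B_n+\log(1/\delta_n)$.

Differential privacy gives $\|P-P'\|_1\le\epsilon+2\delta'$. It also bounds both $P[\ell>2\epsilon]$ and $P'[\ell<-2\epsilon]$ by $\delta'/(1-e^{-\epsilon})$. Hence
$$D(P\|P')\le\int|\ell|\,|dP-dP'|\le2\epsilon(\epsilon+2\delta')+\frac{2B'\delta'}{1-e^{-\epsilon}}=2\epsilon^2+o(1).$$
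Apply Theorem 2 with any $\rho>2\epsilon^2$, and let $\rho\downarrow2\epsilon^2$. ∎

## Appendix D. The Proof of Theorem 3

Put $w_i=S^*/(S^*+n^2\iota_i)$ and $R=w_{\max}/w_{\min}\le\iota_{\max}/\iota_{\min}$. Then
$$\sum_iw_i=1,\qquad n^2\iota_iw_i=S^*(1-w_i).\tag{15}$$

**(i) Converse.** Let $V_{j,t}$ and $J_{j,t}$ be the variance and Fisher information of the posterior density of $b_j$ given $\Pi_t$. Then $J_{j,0}=1$, and $V_{j,t}J_{j,t}\ge1$ by the Cramér–Rao inequality.

Suppose agent $i$ sends message $t$. Let $u_t$ and $u_t'$ be the scores of this message with respect to $b_i$ and $s_i$. Scores are martingale differences, so
$$\mathcal I_i=\sum_{t:\,i(t)=i}\mathbb E(u_t'+x^*u_t)^2,\qquad\mathbb E[J_{i,t}\mid\Pi_{t-1}]=J_{i,t-1}+\mathbb E[u_t^2\mid\Pi_{t-1}].$$
Given $(\Pi_t,b_i)$, both scores are fixed, and $x^*$ has variance $n^{-2}\sum_{j\ne i}V_{j,t-1}$. Therefore
$$n^2\,\mathbb E(u_t'+x^*u_t)^2\ge\mathbb E\Big[u_t^2\sum_{j\ne i}\frac1{J_{j,t-1}}\Big].\tag{16}$$

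For $x,y>0$, define
$$\psi(x,y)=2\log\max(x,y)+\frac{\min(x,y)}{\max(x,y)}.$$
Its $x$-derivative is $1/y$ for $x\le y$, and $2/x-y/x^2$ for $x\ge y$. So $\psi(\cdot,y)$ is concave with slope at most $1/y$. Moreover,
$$0\le\psi(x,y)-\log(xy)-1\le|\log(x/y)|.\tag{17}$$

Let $\Psi_t=\sum_{i<j}w_iw_j\,\psi(w_iJ_{i,t},w_jJ_{j,t})$. It is integrable, because $J_{j,t}$ and $1/J_{j,t}\le V_{j,t}$ are. By concavity and (16), message $t$ raises $\mathbb E\Psi$ by at most $n^2w_i^2\,\mathbb E(u_t'+x^*u_t)^2$. Summing up to the last step $T$ and using (15) and (17) gives
$$S^*\sum_iw_i(1-w_i)\ge\mathbb E\Psi_T-\Psi_0\ge\sum_iw_i(1-w_i)\Big(\mathbb E\log J_{i,T}-\tfrac12\log R\Big).$$

Suppose the mean-square error is $e^{-S'}/n$. Then $\sum_i\mathbb EV_{i,T}\le ne^{-S'}$. Since $\mathbb E\log J_{i,T}\ge-\log\mathbb EV_{i,T}$, it follows that
$$S'\le S^*+\log n+\tfrac12\log R.$$
For equal budgets, the weights are equal, and Jensen's inequality over $i$ gives $S'\le S^*$.

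**(ii) Achievability.** Let $\lambda=1+S^*/K$, $t_k=w_{\min}\lambda^k$ and $P_{i,k}=\max(1,t_k/w_i)$. In round $k=1,\dots,K$, agent $i$ sends $b_i-s_i\hat x_i$ plus Gaussian noise of variance $1/(P_{i,k}-P_{i,k-1})$. It stays silent if the denominator is zero. Here
$$\hat x_i=\frac1n\Big(b_i+\sum_{j\ne i}\mu_j\Big),$$
where $\mu_j$ is the posterior mean of $b_j$ after round $k-1$, computed at zero curvature perturbations. In that model, the posterior variance of $b_i$ after round $k$ is $1/P_{i,k}$.

Along the path defining $\mathcal I_i$, the mean of the message has derivative $x^*-\hat x_i$. This has second moment at most $(1-w_i)/(n^2t_{k-1})$. Also $P_{i,k}-P_{i,k-1}\le(\lambda-1)t_{k-1}/w_i$. By (15),
$$\mathcal I_i\le K(\lambda-1)\frac{1-w_i}{n^2w_i}=\iota_i.$$
The posterior mean of $x^*$ has mean-square error at most $1/(n^2t_K)$. Letting $K\to\infty$ gives
$$S\ge S^*+\log(nw_{\min})\ge S^*-\log R.$$
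For equal budgets, $R=1$ and $S^*=n^2\iota/(n-1)$. ∎
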